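\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\SCI}{\mathsf{SCI}}
\newcommand{\TSCI}{\mathsf{T}_{\SCI}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\pp}{\mathsf{p}}

\begin{document}
\title{The cost of equality reasoning in the non-Fregean logic of sentential identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The cost of equality reasoning in $\SCI$}
\institute{}
\maketitle

\begin{abstract}
The labelled tableau system of Goli\'nska-Pilarek, Huuskonen and Zawidzki decides a formula of size $n$ of the Sentential Calculus with Identity ($\SCI$) by reasoning with up to $n^2$ equalities, linked by up to $n^3$ instances of transitivity. We ask whether another calculus could do with less. For Hilbert, sequent and unlabelled tableau calculi with finitely many truth-preserving schematic rules, the answer is no. Some valid formulas need $\Omega(n^3)$ lines. Others need $\Omega(n^2)$ distinct identities, even if replacement of identicals in arbitrary contexts is added, so no complete calculus of this kind has the subformula property. The quadratic bound is a threshold: for every $\delta\in(0,1)$ there is $\varepsilon>0$ such that certain formulas with polynomial-size proofs require $2^{n^\delta}$ equational lemmas, of whatever length, once only $\varepsilon n^2$ identities may be used. The cubic bound and the threshold also hold for the theory lemmas of DPLL($T$) refutations in the theory of equality with uninterpreted functions.
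\end{abstract}

\section{Introduction}

In this paper, we determine how much reasoning about identity is needed to prove the theorems of the non-Fregean logic $\SCI$ with finitely many truth-preserving schematic rules. There are two results. The first concerns the number of distinct identities that a proof must mention, and the second the number of steps that it must take. Both bounds are unconditional and tight up to a constant factor when classical propositional reasoning is not counted.

The logic $\SCI$ of Suszko~\cite{BS72,Sus75} adds to classical logic a connective $\equiv$, which says that two sentences have the same denotation. Validity is \textsc{coNP}-complete, as it is in classical logic, but the proof theory is less well behaved. From $\alpha\equiv\beta$ one may infer identities between ever larger formulas, and the sequent and dual tableau systems for $\SCI$~\cite{Chl18,GP07,Mic74} have rules that introduce formulas absent from the input. Tomczyk and Leszczy\'nska-Jasion~\cite{TL22} point out this failure of the subformula property, and obtain a weakened form of the property for the intuitionistic variant of the logic.

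Goli\'nska-Pilarek, Huuskonen and Zawidzki~\cite{GHZ21} get around the difficulty with labels. Their tableau system $\TSCI$ names the denotation of each subformula and then derives equalities between the names. For an input of size $n$, these equalities express up to $n^2$ identities, to which transitivity applies in up to $n^3$ ways. It is natural to ask whether this apparatus is a convenience or a necessity. Could better rules remove it, or at least make it smaller?

The closest earlier work concerns equality with uninterpreted functions (EUF). There, quadratic and cubic upper bounds come from Ackermann's reduction~\cite{Ack54} and from the transitivity constraints studied by Bryant and Velev~\cite{BV02}. If no new equalities are allowed, the so-called diamond formulas need exponentially many theory lemmas~\cite{BDM08}, and Hadarean, Horn and King~\cite{HHK15} give a general criterion for lower bounds in that setting. The diamonds, however, become easy with linearly many new equalities. Robere, Kolokolova and Ganesh~\cite{RKG18} study proofs with unrestricted new literals. They also show that, under the Exponential Time Hypothesis, reductions from EUF to SAT need output size $\Omega(n\log n)$. Our bounds concern the narrower class of methods that work by adding valid lemmas. For these we know of no earlier quadratic or cubic lower bound, and we know of no earlier proof that the subformula property is unattainable for $\SCI$.

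We recall the logic in Section~\ref{sec:sci}. In Section~\ref{sec:cert}, we pass from proofs to sets of lemmas, which we call certificates. We record that $n^2$ identities and $O(n^3)$ axiom instances always suffice (Theorem~\ref{thm:upper}, essentially known), and then prove the two lower bounds (Theorems~\ref{thm:threshold} and~\ref{thm:cubic}). Section~\ref{sec:auto} draws consequences for automated reasoning, and Section~\ref{sec:concl} lists open problems. The propositions are proved in Appendix~\ref{app}.

\section{$\SCI$}\label{sec:sci}

\paragraph{Syntax}
Formulas are built from a countable set of atoms by $\neg$, $\to$ and $\equiv$. We use $\land,\lor,\leftrightarrow,\top,\bot$ as the usual abbreviations. The set of subformulas of $\varphi$ is $\Sub(\varphi)$, and the \emph{size} $|\varphi|$ is the number of occurrences of subformulas in $\varphi$. An \emph{identity} is a formula $\alpha\equiv\beta$. For a set $\Lambda$ of formulas, $\Id(\Lambda)$ is the set of identities that are subformulas of its members. For a set $P$ of identities, $\cong_P$ is the least congruence of the algebra of formulas such that $\alpha\cong_P\beta$ whenever $\alpha\equiv\beta$ is in $P$.

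\paragraph{Axiomatization}
The \emph{Hilbert calculus} consists of modus ponens, finitely many classical axiom schemes, and (B1)--(B4) below. It is sound and complete~\cite{BS72}, and it proves (B5) and (B6).
\begin{enumerate}
\item[(B1)] $\alpha\equiv\alpha$
\item[(B2)] $\alpha\equiv\beta\to\neg\alpha\equiv\neg\beta$
\item[(B3)] $\alpha\equiv\beta\to(\alpha'\equiv\beta'\to(\alpha\#\alpha')\equiv(\beta\#\beta'))$, for $\#\in\{\to,\equiv\}$
\item[(B4)] $\alpha\equiv\beta\to(\alpha\to\beta)$
\item[(B5)] $\alpha\equiv\beta\to\beta\equiv\alpha$
\item[(B6)] $\alpha\equiv\beta\to(\beta\equiv\gamma\to\alpha\equiv\gamma)$
\end{enumerate}
Instances of these six schemes are called \emph{basic lemmas}.

\paragraph{Semantics}
A \emph{model} is an algebra $\langle U,\tilde\neg,\tilde\to,\tilde\equiv\rangle$ with a set $D\subset U$ such that, for all $a,b\in U$,
\begin{equation}\label{eq:model}
\begin{aligned}
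\tilde\neg a\in D&\quad\text{iff}\quad a\notin D,\\
a\mathbin{\tilde\to}b\in D&\quad\text{iff}\quad a\notin D\text{ or }b\in D,\\
a\mathbin{\tilde\equiv}b\in D&\quad\text{iff}\quad a=b.
\end{aligned}
\end{equation}
A \emph{valuation} is a homomorphism from the algebra of formulas to a model. A formula is \emph{valid} if every valuation in every model sends it into $D$.

We shall also treat identities as if they were atoms. An \emph{assignment} is a map from formulas to $\{0,1\}$ that obeys the truth tables of $\neg$ and $\to$. Its values on atoms and on identities are arbitrary.

\section{Certificates}\label{sec:cert}

A \emph{certificate} for $\varphi$ is a finite set $\Lambda$ of valid formulas such that every assignment satisfying $\Lambda$ satisfies $\varphi$. If $\Lambda$ is a certificate for $\varphi$ and $\sigma$ is a substitution, then $\sigma\Lambda$ is a certificate for $\sigma\varphi$, because $v\circ\sigma$ is an assignment whenever $v$ is. We consider three kinds of valid formulas.
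\begin{itemize}
\item A \emph{$k$-lemma} is a substitution instance of a valid formula of size at most $k$. Basic lemmas are $15$-lemmas.
\item A \emph{replacement lemma} is a formula $\alpha\equiv\beta\to(\chi[\alpha]\leftrightarrow\chi[\beta])$, where $\chi[\cdot]$ is a formula with any number of holes.
\item An \emph{equational lemma} is a formula $\bigwedge P\to\alpha\equiv\beta$, where $P$ is a finite set of identities, the \emph{premises}, and $\alpha\cong_P\beta$. It is \emph{flat} if none of its identities contains another one.
\end{itemize}
Lemmas may be of any size, and they may mention formulas unrelated to $\varphi$.

\subsection{Calculi for $\SCI$}

Consider inferences of the form
\begin{equation}\label{eq:rule}
\frac{\Gamma,A_1\Rightarrow B_1,\Delta\qquad\cdots\qquad\Gamma,A_r\Rightarrow B_r,\Delta}{\Gamma,A\Rightarrow B,\Delta}\qquad(r\geq0),
\end{equation}
where the capital letters denote finite sets of formulas. The \emph{formula of the inference} is $\bigwedge_i(\bigwedge A_i\to\bigvee B_i)\to(\bigwedge A\to\bigvee B)$. A \emph{rule} specifies $A_i,B_i,A,B$, and may be applied under any substitution and with any $\Gamma,\Delta$. It is \emph{truth-preserving} if its formula is valid.

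A \emph{finite calculus} consists of weakening and finitely many truth-preserving rules. A proof of $\varphi$ is a sequence of sequents, its \emph{lines}, which ends in ${}\Rightarrow\varphi$ and in which each line follows from earlier ones. Cut is allowed. Hilbert-style rules are the case $A_i=A=\emptyset$, and unlabelled tableau and dual tableau rules are obtained by reading~\eqref{eq:rule} upwards. Rules that merely preserve validity, such as the substitution rule, are excluded.

Some systems for $\SCI$ replace identicals in arbitrary contexts, which amounts to infinitely many rules. To cover this, call an inference~\eqref{eq:rule} a \emph{replacement step} if its formula has a certificate that consists of replacement lemmas and contains only identities occurring in the inference.

\begin{proposition}\label{prop:calc}
For each finite calculus there is $k$ with the following property. If $\varphi$ has a proof with $\ell$ lines, then it has a certificate of at most $\ell$ $k$-lemmas, all of whose identities occur in the proof. If replacement steps are allowed, the same holds with replacement lemmas added to the certificate.
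\end{proposition}

\subsection{Upper bounds}

Let $\Lambda_\varphi$ be the set of basic lemmas in which every identity displayed in the scheme has both arguments in $\Sub(\varphi)$. This is the equality reasoning of $\TSCI$ with the labels erased: if $w$ labels $\alpha$ and $w'$ labels $\beta$, then $w=w'$ stands for $\alpha\equiv\beta$. The next proposition is accordingly a restatement of the branch model construction of~\cite{GHZ21}.

\begin{proposition}\label{prop:complete}
If $\varphi$ is valid, then $\Lambda_\varphi$ is a certificate for $\varphi$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Every valid formula $\varphi$ of size $n$ has a certificate of at most $5n^3$ basic lemmas with at most $n^2$ identities. Moreover, there is a finite calculus that proves every valid $\varphi$ using only subformulas of $\varphi$ and identities between them.
\end{theorem}

\begin{proof}
The set $\Lambda_\varphi$ has at most $n+3n^2+n^3$ members. For the second claim, take the classical sequent calculus with cut and add (B1)--(B6), written as initial sequents. Cut on all subformulas of $\varphi$ and on all identities between them. Each resulting sequent has $\varphi$ on the right. If no assignment falsifies it, the classical rules prove it within the same stock of formulas. Otherwise, by Proposition~\ref{prop:complete}, it is a weakening of an added initial sequent. \qed
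\end{proof}

\subsection{Limiting the number of identities}\label{sec:ident}

Our first formulas describe two automata with $N$ states each, which start in identical states and read the same word. To show that they end in identical states, one wants to assert that the current states are identical at each step, and there are $N^2$ such assertions. We show that if only a small fraction of them is available, the automata can avoid all the available ones for a long time. A useful lemma then has to spell out the whole word.

Fix $\delta\in(0,1)$ and $\eta\in(0,1-\delta)$. Fix also $\lambda\in(0,1/36]$ with $\log4/\log(1/\lambda)\leq\eta/4$. Constants in this subsection may depend on these choices.

We use the expander of Margulis, Gabber and Galil~\cite[Theorem~8.2]{HLW06}: for every $m$, the $8$-regular graph on $\mathbb Z_m^2$ that joins $(a,b)$ to $(a\pm2b,b)$, $(a\pm(2b+1),b)$, $(a,b\pm2a)$ and $(a,b\pm(2a+1))$ has second eigenvalue at most $5\sqrt2<8$. Add eight copies of the identity map, which makes the spectrum non-negative, and take all compositions of a suitable fixed length. This gives a list $f_1,\dots,f_d$ of affine maps of $\mathbb Z^2$, with $d\geq16$, such that:
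\begin{enumerate}
\item[(E)] For every $m$, the walk on $\mathbb Z_m^2$ that applies a uniformly random $f_i$ has a symmetric transition matrix, whose norm on the vectors orthogonal to the constants is at most $\lambda$.
\end{enumerate}
For a large integer $h$, put
\[
m=2^h,\quad N=m^2,\quad m'=2^{\lfloor(1-\eta/2)h\rfloor},\quad M=(m')^2,\quad T=\lceil N^{1-\eta}\rceil.
\]
Take distinct atoms $\oo$ and $\pp$, \emph{states} $X=\{x_a:a\in\mathbb Z_m^2\}$ and $Y=\{y_a:a\in\mathbb Z_m^2\}$, and an alphabet $\Sigma$ of $d^2$ further atoms, indexed by pairs $(i,j)$. The atom $s\in\Sigma$ with index $(i,j)$ acts on states by $x_a\cdot s=x_{f_i(a)}$ and $y_a\cdot s=y_{f_j(a)}$. The action extends to words. We write $s(\alpha)$ for $s\to\alpha$ and, for a word $w=s_1\dots s_j$, we write $w(\alpha)$ for $s_j(\cdots s_1(\alpha)\cdots)$.

A \emph{run} consists of $x^0\in X$, $y^0\in Y$ and a word $s_1\dots s_T\in\Sigma^T$. It determines $x^i=x^{i-1}\cdot s_i$ and $y^i=y^{i-1}\cdot s_i$. Its $2T+4$ \emph{literals} are
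\begin{equation}\label{eq:lits}
\begin{array}{l@{\qquad}l@{\qquad}l}
x^0\equiv\oo,&x^i\equiv s_i(x^{i-1})\quad(1\leq i\leq T),&x^T\equiv\pp,\\
y^0\equiv\oo,&y^i\equiv s_i(y^{i-1})\quad(1\leq i\leq T),&\neg(y^T\equiv\pp).
\end{array}
\end{equation}
A run is \emph{simple} if the indices of $x^0,\dots,x^T$ in $\mathbb Z_m^2$ are pairwise distinct modulo $m'$, and so are those of $y^0,\dots,y^T$. It \emph{avoids} $F\subseteq X\times Y$ if no $(x^i,y^i)$ is in $F$.

\begin{proposition}\label{prop:walk}
For large $h$, every $F\subseteq X\times Y$ with $|F|\leq N^2/8$ is avoided by at least $2^T$ simple runs with pairwise different words.
\end{proposition}

The literals of a run cannot all hold in a model, since they force $x^i$ and $y^i$ to have the same denotation for every $i$. The following proposition packs these contradictions into one short formula.

\begin{proposition}\label{prop:select}
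For large $h$, there is a formula $H_h$ of size $\Theta(N)$, built by $\neg$ and $\to$ from literals of runs and fresh \emph{control atoms}, such that:
\begin{enumerate}
\item[(a)] every assignment satisfying $H_h$ satisfies all literals of some run;
\item[(b)] every assignment satisfying all literals of a simple run can be made to satisfy $H_h$ by changing the values of control atoms;
\item[(c)] $\neg H_h$ has a proof of size $N^{O(1)}$ in the Hilbert calculus.
\end{enumerate}
\end{proposition}

We put $\varphi_h=\neg H_h$. By (a), this formula is valid.

To deal with arbitrary identities we use unification. The \emph{disagreement pairs} of $\alpha$ and $\beta$, or of the identity $\alpha\equiv\beta$, are defined recursively. There are none if $\alpha=\beta$. If $\alpha$ and $\beta$ have the same main connective, they are the disagreement pairs of corresponding arguments. Otherwise the only one is $\{\alpha,\beta\}$. A substitution $\sigma$ \emph{solves} $\alpha\equiv\beta$ if $\sigma\alpha=\sigma\beta$, that is, if it unifies every disagreement pair.

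The \emph{ends} of a pair are the rightmost atoms of its two members. For a set $P$ of identities, let $G(P)$ be the graph on the atoms that joins the ends of each disagreement pair of each member of $P$. Call $P$ \emph{spanning} if $\oo$ and $\pp$ are connected in $G(P)$. None of these notions depends on a run.

Given a simple run $\tau$, call $\oo$, $x^i$, $y^i$ and $\pp$ \emph{active}, with \emph{heights} $0$, $i$, $i$ and $T$, respectively. Let $\sigma_\tau$ send each active atom of height $i$ to $t_i=(s_1\dots s_i)(\oo)$, and fix all other atoms.

\begin{proposition}\label{prop:pairs}
Let $\tau,\tau'$ range over simple runs.
\begin{enumerate}
\item[(a)] Every disagreement pair unified by $\sigma_\tau$ has the form $\{u,(s_{i+1}\dots s_j)(u')\}$, where $u$ and $u'$ are active atoms of heights $j$ and $i\leq j$.
\item[(b)] For every finite set $S$ of identities there is $F\subseteq X\times Y$, with $|F|\leq|S|$, such that the following holds. If $\tau$ avoids $F$ and $\sigma_\tau$ solves $\pi\in S$, then no disagreement pair of $\pi$ has one end in $X$ and the other in $Y$.
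\item[(c)] If $\sigma_\tau$ and $\sigma_{\tau'}$ both solve all members of some spanning set, then $\tau$ and $\tau'$ have the same word.
\end{enumerate}
\end{proposition}

\begin{theorem}[Quadratic threshold]\label{thm:threshold}
For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for all large $h$, with $n=|\varphi_h|$. Let $\Lambda$ be a certificate for $\varphi_h$ consisting of $n^\delta$-lemmas, replacement lemmas and equational lemmas. If $|\Id(\Lambda)|\leq\varepsilon n^2$, then $\Lambda$ contains at least $2^{n^\delta}$ equational lemmas.
\end{theorem}

\begin{proof}
Choose $\varepsilon$ so that $\varepsilon n^2\leq N^2/8$. Put $S=\Id(\Lambda)$ and $k=\lfloor n^\delta\rfloor$, and suppose that $\Lambda$ has fewer than $2^{n^\delta}$ equational lemmas. We construct an assignment that satisfies $\Lambda$ and falsifies $\varphi_h$.

Call $P\subseteq S$ a \emph{candidate} if $|P|\leq k+1$ or $P$ is the set of premises of an equational lemma in $\Lambda$. Since $\delta<1-\eta$, the number of candidates is at most
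\[
(|S|+1)^{k+1}+2^{n^\delta}=2^{O(N^\delta\log N)}<2^T.
\]
Take $F$ from Proposition~\ref{prop:pairs}(b). By Propositions~\ref{prop:walk} and~\ref{prop:pairs}(c), there is a simple run $\tau$ that avoids $F$ and such that $\sigma_\tau$ solves no spanning candidate.

Define an assignment $v$ as follows. An identity is true iff $\sigma_\tau$ solves it and none of its disagreement pairs has one end $\pp$ and the other in $Y$. All atoms except the control atoms are true. Then all literals of $\tau$ are true, so by Proposition~\ref{prop:select}(b) we can set the control atoms to obtain $v(\varphi_h)=0$.

\medskip\noindent\emph{Claim 1. If $P$ is a candidate whose members are true, then some substitution $\sigma_P$ solves $P$ and solves only true identities.}

Let $K$ be the component of $\pp$ in $G(P)$. Since $\sigma_\tau$ solves $P$, the set $P$ is not spanning, and so $\oo\notin K$. Every edge joins active atoms, and no edge joins $Y$ to $X$ or to $\pp$. Hence $K\subseteq\{\pp,x^0,\dots,x^T\}$. Take an atom $\oo'$ from outside the language. For $u\in K$, let $\sigma_Pu$ be $\sigma_\tau u$ with $\oo$ replaced by $\oo'$, and for $u\notin K$ let $\sigma_Pu=\sigma_\tau u$.

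The ends of a disagreement pair of a member of $P$ are both in $K$ or both outside it. So $\sigma_P$ solves $P$, by Proposition~\ref{prop:pairs}(a). Now suppose that $\sigma_P$ solves $\pi$. Renaming $\oo'$ to $\oo$ shows that $\sigma_\tau$ solves $\pi$. Also, $\sigma_P$ cannot unify a pair with ends $\pp$ and $y\in Y$, since exactly one of the two images ends in $\oo'$. Thus $\pi$ is true.

\medskip\noindent\emph{Claim 2. Let $P\subseteq S$ consist of at most $k$ true identities, and let $\Id(\{\alpha,\beta\})\subseteq S$. If every substitution solving $P$ unifies $\alpha$ and $\beta$, then $v(\alpha)=v(\beta)$. In particular, this holds if $\alpha\cong_P\beta$.}

We use induction on $\alpha$, and may assume $\alpha\neq\beta$. Note that $\sigma_\tau\alpha=\sigma_\tau\beta$. If $\{\alpha,\beta\}$ is a disagreement pair, then by Proposition~\ref{prop:pairs}(a) both formulas are built by $\to$ from true atoms, and so both are true. If both are negations or both are implications, apply the induction hypothesis to their arguments. Finally, let both be identities, and suppose that $\alpha$ is true. Then $P'=P\cup\{\alpha\}$ is a candidate with true members. The substitution $\sigma_{P'}$ solves $\alpha$ and satisfies $\sigma_{P'}\alpha=\sigma_{P'}\beta$. So it solves $\beta$, and $\beta$ is true. The converse is symmetric.

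\medskip
It remains to check that $v$ satisfies $\Lambda$. If the premises $P$ of an equational lemma in $\Lambda$ are true, then $\sigma_P$ solves its conclusion, which is therefore true. A replacement lemma in $\Lambda$ with a true antecedent $\alpha\equiv\beta$ is true by Claim~2, applied with $P=\{\alpha\equiv\beta\}$.

Now let $\kappa\theta\in\Lambda$, where $\kappa$ is a substitution and $\theta$ is valid with $|\theta|\leq k$. Let $P$ consist of the true formulas $\kappa\pi$ with $\pi\in\Id(\{\theta\})$. Define an assignment $v'$ by $v'(u)=v(\kappa u)$ for atoms $u$, and by $v'(\alpha\equiv\beta)=1$ iff $\kappa\alpha\cong_P\kappa\beta$. By Claim~1 and the choice of $P$, we have $v'(\pi)=v(\kappa\pi)$ for all $\pi\in\Id(\{\theta\})$. Hence $v'(\alpha)=v(\kappa\alpha)$ for all $\alpha\in\Sub(\theta)$. The assignment $v'$ satisfies the instances of (B4) in $\Lambda_\theta$ by Claim~2, and it satisfies the other members of $\Lambda_\theta$ because $\cong_P$ is a congruence. By Proposition~\ref{prop:complete}, $v(\kappa\theta)=v'(\theta)=1$.

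So $\Lambda$ is not a certificate for $\varphi_h$, a contradiction. \qed
\end{proof}

Taking $\delta=1/2$ and no equational lemmas, we obtain from Proposition~\ref{prop:calc}:

\begin{corollary}\label{cor:sub}
There are $\varepsilon>0$ and a sequence of valid formulas, with sizes tending to infinity, such that the following holds for every finite calculus, with or without replacement steps. For all but finitely many $\varphi$ in the sequence, every proof of $\varphi$ contains more than $\varepsilon|\varphi|^2$ distinct identities as subformulas. In particular, no such calculus proves every valid formula using only its subformulas.
\end{corollary}

\subsection{Limiting the number of lemmas}

We now allow any number of identities. Our second formulas say that a triangle cannot have two true identities and one false identity at its corners. Each corner is chosen in $\Theta(n)$ ways, and we show that for every choice some lemma has to name all three corners. An error-correcting code keeps the formula short while preventing a proof from forgetting a corner one coordinate at a time. The notation of this subsection is independent of that of Section~\ref{sec:ident}.

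For $q\geq2$, let $C=\{c\in\mathbb Z_q^3:c_1+c_2+c_3=0\}$. Then $|C|=q^2$, and any two coordinates determine an element of $C$. For $g\in\{0,1,2\}$, $l\in\{1,2,3\}$ and $a\in\mathbb Z_q$, take atoms $x^g_{l,a}$ and $y^g_{l,a}$, called \emph{letters}, and atoms $r^g_{l,a}$. Superscripts are read modulo $3$. Write $\langle z_1,z_2,z_3\rangle$ for $z_1\to(z_2\to z_3)$, and for $c\in C$ put
\begin{gather*}
X^g_c=\langle x^g_{1,c_1},x^g_{2,c_2},x^g_{3,c_3}\rangle,\qquad
Y^g_c=\langle y^g_{1,c_1},y^g_{2,c_2},y^g_{3,c_3}\rangle,\qquad
R^g_c=\bigwedge_l r^g_{l,c_l},\\
E^0_c=R^0_c\land\neg(X^0_c\equiv Y^0_c),\qquad
E^g_c=R^g_c\land(X^g_c\equiv Y^g_c)\quad(g=1,2).
\end{gather*}
Let $\psi_q$ be the negation of
\begin{equation}\label{eq:triangle}
\bigwedge_{g,l,a,b}\bigl((r^g_{l,a}\land r^{g+1}_{l,b})\to y^g_{l,a}\equiv x^{g+1}_{l,b}\bigr)\ \land\ \bigwedge_g\bigvee_{c\in C}E^g_c.
\end{equation}
Its size is $\Theta(q^2)$. A \emph{configuration} is a triple $\tau=(c^0,c^1,c^2)\in C^3$. If~\eqref{eq:triangle} held in a model, then $E^0_{c^0},E^1_{c^1},E^2_{c^2}$ would hold for some configuration. The formulas $Y^0_{c^0},X^1_{c^1},Y^1_{c^1},X^2_{c^2},Y^2_{c^2},X^0_{c^0}$ would then have the same denotation, contrary to $E^0_{c^0}$. Hence $\psi_q$ is valid.

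A \emph{block of side} $g\in\{0,1,2\}$ is a formula $\langle z_1,z_2,z_3\rangle$ in which each $z_l$ is some $y^g_{l,a}$ or some $x^{g+1}_{l,a}$. Its \emph{place} is the integer $g$ if at least two of its letters are $y$'s, and the integer $g+1$ otherwise. Thus places range over $0,1,2,3$.

A \emph{crossing} of $\alpha$ and $\beta$ is a position at which they have blocks of different sides. We call $\alpha$ and $\beta$ \emph{near} if at each crossing the two places differ by at most $1$. The places of two blocks of the same side always differ by at most $1$. These notions do not depend on a configuration.

Now fix a configuration $\tau$. The letters $x^g_{l,a}$ and $y^g_{l,a}$ with $a=c^g_l$ are \emph{active}, and a block is active if all its letters are. By the choice of $C$,
\begin{equation}\label{eq:code}
\text{an active block of place $i$ determines $c^{\,i\bmod 3}$.}
\end{equation}
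Let $\rho$ be the substitution that renames each active $x^{g+1}_{l,b}$ to the active $y^g_{l,a}$, and put $Z_g=Y^g_{c^g}$. Then $\rho\alpha=Z_g$ iff $\alpha$ is an active block of side $g$. For $j\in\{0,1,2\}$, write $\alpha\sim_j\beta$ if $\rho\beta$ results from $\rho\alpha$ by replacing some occurrences of formulas $Z_g$, each by a formula $Z_{g'}$ such that $g<j$ iff $g'<j$. For $j=0$ the last condition is vacuous.

\begin{proposition}\label{prop:blocks}
Each $\sim_j$ is a congruence. If $\alpha\sim_0\beta$, then:
\begin{enumerate}
\item[(a)] $\alpha$ and $\beta$ differ only in letters and have active blocks at the same positions, and all blocks at their crossings are active;
\item[(b)] $\alpha\sim_j\beta$ iff at each crossing the two sides are both $<j$ or both $\geq j$.
\end{enumerate}
\end{proposition}

Define an assignment $v_\tau$ by recursion on size. The atom $r^g_{l,a}$ is true iff $a=c^g_l$, all other atoms are true, and
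\[
v_\tau(\alpha\equiv\beta)=1\quad\text{iff}\quad\alpha\sim_0\beta,\ \ \alpha\text{ and }\beta\text{ are near, \ and }v_\tau(\alpha)=v_\tau(\beta).
\]
The first conjunct of~\eqref{eq:triangle} is true under $v_\tau$. For $g=1,2$, the blocks $X^g_{c^g}$ and $Y^g_{c^g}$ are active and have the same place, so $E^g_{c^g}$ is true. The blocks $X^0_{c^0}$ and $Y^0_{c^0}$ have places $3$ and $0$, so $E^0_{c^0}$ is true as well. Therefore $v_\tau(\psi_q)=0$.

\begin{proposition}\label{prop:basic}
A basic lemma is false under $v_\tau$ for at most four configurations~$\tau$.
\end{proposition}

\begin{proposition}\label{prop:flat}
A flat equational lemma is false under $v_\tau$ for at most one configuration~$\tau$.
\end{proposition}

\begin{theorem}[Cubic bound]\label{thm:cubic}
For all $k\geq1$, every certificate for $\psi_q$ consisting of $k$-lemmas and flat equational lemmas has at least $q^6/(20k^3)$ members. Hence, with $n=|\psi_q|$, proofs of $\psi_q$ in any fixed finite calculus have $\Omega(n^3)$ lines. In the Hilbert calculus, $O(n^3)$ lines suffice.
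\end{theorem}

\begin{proof}
Replace each $k$-lemma $\kappa\theta$ in the certificate by $\kappa\Lambda_\theta$, which consists of at most $5k^3$ basic lemmas. By Proposition~\ref{prop:complete}, the result is still a certificate. Each of the $q^6$ assignments $v_\tau$ falsifies $\psi_q$, and so falsifies a member of the new certificate. By Propositions~\ref{prop:basic} and~\ref{prop:flat}, that certificate has at least $q^6/4$ members. This gives the first claim, and the second follows by Proposition~\ref{prop:calc}.

For the third, let $H$ be the formula~\eqref{eq:triangle}. In $O(q^2)$ lines derive $H\to L$ for each of the $9q^2$ implications $L$ in its first conjunct. For each configuration, $H\to(E^0_{c^0}\to(E^1_{c^1}\to\neg E^2_{c^2}))$ follows from nine of these by an instance of one fixed valid scheme, and hence in $O(1)$ lines. Merging the disjuncts one at a time yields $\neg H$ in $O(q^6)$ further lines. \qed
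\end{proof}

\begin{remark}
Theorem~\ref{thm:cubic}, unlike Theorem~\ref{thm:threshold}, does not extend to replacement lemmas. For $\alpha,\beta\in\Sub(\varphi)$, take $\chi[\cdot]=\bigwedge_{\gamma\in\Sub(\varphi)}(\gamma\equiv\alpha\to\gamma\equiv[\cdot])$. Since $\chi[\alpha]$ is a classical tautology, one replacement lemma yields $\gamma\equiv\alpha\to(\alpha\equiv\beta\to\gamma\equiv\beta)$ for all $\gamma\in\Sub(\varphi)$ at once. So $O(n^2)$ basic and replacement lemmas always suffice.
\end{remark}

\section{Automated reasoning}\label{sec:auto}

\subsection{Normal forms}

The authors of~\cite{GHZ21} ask when it pays to bring a formula into a normal form before proving it. Their Horn normal form of $\varphi$ has a fresh atom $u_\alpha$ for each $\alpha\in\Sub(\varphi)$. It says that $u_\varphi$ follows from the defining identities of these atoms, such as $u_{\alpha\to\beta}\equiv(u_\alpha\to u_\beta)$.

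For finite calculi, this transformation escapes neither lower bound. Substituting $\alpha$ for each $u_\alpha$ turns the defining identities into instances of (B1), and it preserves $k$-lemmas and replacement lemmas. Thus a certificate for the normal form gives a certificate for $\varphi$ with at most $|\varphi|$ more lemmas and at most $2|\varphi|$ more identities.

\subsection{SMT solvers}

In $\varphi_h$ and $\psi_q$, the arguments of every identity are built from atoms by $\to$ alone. Read this inner $\to$ as an uninterpreted binary function symbol, and $\equiv$ as equality. Both families then become valid EUF formulas, by the same arguments as before.

A DPLL($T$) refutation of the negation of such a formula derives a propositional contradiction from the input and from \emph{theory lemmas}, that is, EUF-valid clauses. We allow these to contain new equalities between arbitrary terms of the signature. Let $P$ be the set of equalities that occur negatively in a theory lemma. The lemma holds in the term algebra modulo $\cong_P$, so one of its positive equalities follows from $P$. It is therefore subsumed by a flat equational lemma, and the refutation yields a certificate. Theorems~\ref{thm:threshold} and~\ref{thm:cubic} now give:

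\begin{corollary}
For DPLL($T$) refutations over EUF, with theory lemmas of any length and new equalities over the input signature, the following hold.
\begin{enumerate}
\item There are unsatisfiable formulas of arbitrarily large size $n$ that require $\Omega(n^3)$ theory lemmas.
\item For every $\delta\in(0,1)$ there are $\varepsilon>0$ and unsatisfiable formulas of arbitrarily large size $n$ that require $2^{n^\delta}$ theory lemmas, unless the lemmas mention more than $\varepsilon n^2$ distinct equalities.
\end{enumerate}
\end{corollary}

The same bounds apply to every reduction to SAT that treats equalities as propositional variables and adds EUF-valid clauses. Among such reductions, adding all congruence and transitivity constraints on subterms is optimal in the worst case, up to a constant factor in the number of clauses.

\section{Conclusions}\label{sec:concl}

The quadratic stock of equalities and the cubic stock of transitivity instances behind $\TSCI$ cannot be reduced by more than a constant factor in any finite calculus. In particular, the subformula property is out of reach for these calculi, whereas admitting identities between subformulas is enough for completeness.

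Three questions remain. First, Theorem~\ref{thm:threshold} gives $2^{n^\delta}$ lemmas, with $\varepsilon$ depending on $\delta$, and we do not know whether a single $\varepsilon$ can force $2^{\Omega(n)}$. Secondly, our method does not cover rules that preserve validity without preserving truth. Thirdly, Theorem~\ref{thm:upper} does not bound the classical part of a proof, so some valid formulas may need more than $O(n^3)$ lines in the Hilbert calculus. Showing this is likely to be hard. Once subformulas and identities are abbreviated by atoms, the step from $\Lambda_\varphi$ to $\varphi$ is a classical tautology of size $O(n^3)$. A supercubic bound would thus give a superlinear lower bound on the number of lines in classical Frege proofs.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:calc}}

Let $k$ bound the sizes of the formulas of the rules. For each application of a rule, put the corresponding instance of its formula into $\Lambda$. For each replacement step, add a certificate as in the definition of such a step. By induction on the proof, an assignment satisfying $\Lambda$ satisfies $\bigwedge\Gamma\to\bigvee\Delta$ for every line $\Gamma\Rightarrow\Delta$. So it satisfies $\varphi$. \qed

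\subsection{Proof of Proposition~\ref{prop:complete}}

Let $v$ satisfy $\Lambda_\varphi$. By (B1), (B5) and (B6), the condition $v(\alpha\equiv\beta)=1$ defines an equivalence relation on $\Sub(\varphi)$. By (B4), $v$ is constant on each class $[\alpha]$. Let $U$ consist of the classes and two new elements $0$ and $1$, and let $D=\{[\alpha]:v(\alpha)=1\}\cup\{1\}$.

Put $\tilde\neg[\alpha]=[\neg\alpha]$ if $\neg\alpha\in\Sub(\varphi)$, and $[\alpha]\mathbin{\tilde\#}[\beta]=[\alpha\#\beta]$ if $\alpha\#\beta\in\Sub(\varphi)$. By (B2) and (B3) these values are well defined. They satisfy~\eqref{eq:model}, by the truth tables and the definition of the classes. Give every remaining entry the value $0$ or $1$, as~\eqref{eq:model} requires.

In the resulting model, a valuation that sends each atom $u$ of $\varphi$ to $[u]$ sends each $\alpha\in\Sub(\varphi)$ to $[\alpha]$. Since $\varphi$ is valid, $[\varphi]\in D$, and so $v(\varphi)=1$. \qed

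\subsection{Proof of Proposition~\ref{prop:walk}}

We first prune the expander in the standard way. We then count self-avoiding walks by an induction in the style of Rosenfeld~\cite{Ros20}.

Let $Q$ be the transition matrix on $X\times Y$ given by a uniformly random $s\in\Sigma$. It is the tensor square of the matrix in (E), so it is symmetric and obeys the same norm bound. Splitting the indicator vector of a set $B\subseteq X\times Y$ into its constant part and the rest gives
\begin{equation}\label{eq:mix}
\sum_{u,u'\in B}Q(u,u')\leq\Bigl(\frac{|B|}{N^2}+\lambda\Bigr)|B|.
\end{equation}
Start with $B=F$, and keep adding points $u\notin B$ with $Q(u,B)>1/2$. If $F$ is empty, nothing is added. Otherwise, suppose that $|F|$ points have been added. Then $|B|=2|F|\leq N^2/4$ and, by the symmetry of $Q$, the left side of~\eqref{eq:mix} exceeds $|F|=|B|/2$. This is impossible, as $1/4+\lambda<1/2$. So the process stops earlier. The complement $R$ of the final $B$ is non-empty and disjoint from $F$, and $Q(u,R)\geq1/2$ for all $u\in R$.

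Fix $(x^0,y^0)\in R$ and choose the word uniformly at random. Let $\mathcal G_t$ be the event that $(x^i,y^i)\in R$ for all $i\leq t$ and that neither $x^0,\dots,x^t$ nor $y^0,\dots,y^t$ repeats an index modulo $m'$. Let $\mu_t$ be its probability, so that $\mu_0=1$. We show by induction that $\mu_{t+1}\geq\mu_t/4$ for $t<T$.

The probability that $\mathcal G_t$ holds and $(x^{t+1},y^{t+1})\in R$ is at least $\mu_t/2$. We must subtract the probability that $\mathcal G_t$ holds and step $t+1$ causes a repetition. Let $r$ be least with $\lambda^r\leq1/M$. Fix $1\leq j\leq t+1$, and put $i=\min(j,r)$.

Modulo $m'$, the index of the state in $X$ performs the walk of (E) on $\mathbb Z_{m'}^2$, whose $i$-step transition probabilities are at most $1/M+\lambda^i$. The first $t+1-i$ steps determine $x^{t+1-j}$, and they determine whether $\mathcal G_{t+1-i}$ holds. Hence the probability that $\mathcal G_t$ holds and that $x^{t+1}$ and $x^{t+1-j}$ have the same index modulo $m'$ is at most
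\[
\mu_{t+1-i}\,(1/M+\lambda^i)\leq4^{i-1}\mu_t\,(1/M+\lambda^i),
\]
by the induction hypothesis. The last factor is at most $2\lambda^j$ if $j<r$, and at most $2/M$ otherwise. Summing over $j$, and over $X$ and $Y$, gives at most
\[
2\mu_t\Bigl(\sum_{j\geq1}4^{j-1}\cdot2\lambda^j+T\cdot4^{r-1}\cdot\frac2M\Bigr)=\mu_t\Bigl(\frac{4\lambda}{1-4\lambda}+\frac{4^rT}{M}\Bigr).
\]
The first fraction is at most $1/8$. By the choice of $\lambda$, we have $4^r\leq4M^{\eta/4}$. As $M=\Theta(N^{1-\eta/2})$, the second fraction is $O(N^{-\eta/4})$, and so at most $1/8$ for large $h$. Thus $\mu_{t+1}\geq\mu_t/2-\mu_t/4=\mu_t/4$.

It follows that at least $(d^2/4)^T\geq2^T$ words satisfy $\mathcal G_T$. \qed

\subsection{Proof of Proposition~\ref{prop:select}}

We check access to the literals with a routing network, a device familiar from short probabilistically checkable proofs~\cite{PS94}.

Let $\mathcal L$ consist of the formulas $z\equiv\oo$ and $z\cdot s\equiv s(z)$ for $z\in X\cup Y$ and $s\in\Sigma$, the formulas $z\equiv\pp$ for $z\in X$, and the formulas $\neg(z\equiv\pp)$ for $z\in Y$. Each has a \emph{source} $z$ and one of six \emph{types}: start, step or end, in $X$ or in $Y$. Give each member of $\mathcal L$ a binary address of length $O(\log N)$ in two parts. The \emph{bucket} consists of three bits for the type, together with the index of $z$ modulo $m'$. The \emph{offset} consists of the remaining bits of the index, together with $s$ (a fixed dummy value for start and end literals). There are $8M$ buckets, each with $O(N/M)$ offsets. The literals of a simple run lie in pairwise different buckets.

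The Bene\v{s} network~\cite{Ben65} with $8M$ inputs and outputs is a directed acyclic graph with $O(M\log M)$ nodes, in which every node other than an output has two successors. Every bijection from its inputs to its outputs is realized by node-disjoint paths. Identify the outputs with the buckets. Give each node a register of control atoms that can hold an address, and one more control atom saying that the node is \emph{busy}. For large $h$ we have $2T+4\leq8M$. Let $H_h$ be the conjunction of the following conditions.
\begin{enumerate}
\item[(H1)] The first $2T+4$ inputs are busy and hold the addresses of the literals of a run, in the order of~\eqref{eq:lits}.
\item[(H2)] Each busy node other than an output has a busy successor with the same content.
\item[(H3)] Each busy output holds the address of a true member of $\mathcal L$ from its own bucket.
\end{enumerate}
Condition (H1) says that the inputs hold addresses of the right types, that consecutive sources match, and that the two $i$-th step literals use the same $s_i$. These are $O(T)$ conditions on at most two registers each. Each involves a constant number of comparisons and additions modulo $m$, and so has a formula of size $(\log N)^{O(1)}$. Condition (H2) has size $O(M\log^2N)$. For one output, (H3) is a comparison of the bucket with a constant, followed by a binary decision tree on the offset whose leaves are members of $\mathcal L$ or $\bot$. This has size $O(\log N+N/M)$. The total size is $O(N)$, and it is $\Omega(N)$ because every member of $\mathcal L$ occurs.

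For (a), follow busy successors from each of the first $2T+4$ inputs to an output. For (b), send the addresses of the literals of the simple run to their buckets along disjoint paths, and make exactly the nodes on those paths busy.

For (c), let $\ell_c$ be the member of $\mathcal L$ with address $c$, or $\bot$ if there is none. A register has $N^{O(1)}$ possible contents. Working backwards from the outputs, derive from $H_h$, for each node and each $c$, that $\ell_c$ holds if the node is busy with content $c$.

Next, for $i=1,\dots,T+1$, consider the two inputs that hold the $i$-th step literals, or the end literals if $i=T+1$. For each pair of addresses, derive from $H_h$ that, if the two inputs hold these addresses, then the two sources are identical. To do so, distinguish cases on the contents of the two preceding inputs. Each case either violates a conjunct of (H1) or is settled by a constant number of basic lemmas. For $i=1$ these are applied to the start literals, and for $i>1$ to the preceding step literals and the statement for $i-1$. Finally, the statement for $T+1$ contradicts the end literals. Every case distinction involves $O(\log N)$ atoms, so the whole proof has polynomial size. \qed

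\subsection{Proof of Proposition~\ref{prop:pairs}}

(a) The members of the pair cannot have different main connectives, so one of them is an atom $u$. If $u$ were not active, then $u$ would be the only formula with image $\sigma_\tau u=u$. So $u$ is active, of some height $j$, and the other member $\beta$ satisfies $\sigma_\tau\beta=t_j$. If $\beta$ is an atom, it is active of height $j$. Otherwise $j\geq1$ and $\beta=s_j(\beta')$ with $\sigma_\tau\beta'=t_{j-1}$. Repeating this argument gives the stated form.

(b) Consider each $\pi\in S$ that has a disagreement pair $\{x,w(y)\}$ or $\{y,w(x)\}$, with $x\in X$, $y\in Y$ and $w\in\Sigma^*$. Choose one such pair, and put $(x,y\cdot w)$ or $(x\cdot w,y)$, respectively, into $F$. Clearly $|F|\leq|S|$.

Suppose that $\sigma_\tau$ solves $\pi\in S$, and that some disagreement pair of $\pi$ has ends in $X$ and in $Y$. By (a), a pair was chosen for $\pi$. By (a) again, the chosen pair is $\{x^j,w(y^i)\}$ or $\{y^j,w(x^i)\}$, with $w=s_{i+1}\dots s_j$. In either case $(x^j,y^j)\in F$, so $\tau$ does not avoid $F$.

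(c) Let $P$ be the spanning set. Each edge of $G(P)$ comes from a pair $\{u,w(u')\}$, for which $\sigma_\tau u=w(\sigma_\tau u')$ and $\sigma_{\tau'}u=w(\sigma_{\tau'}u')$. The map $\alpha\mapsto w(\alpha)$ is injective, so the two substitutions agree on $u$ iff they agree on $u'$. They agree on $\oo$, and hence on $\pp$. The image of $\pp$ determines the word. \qed

\subsection{Proof of Proposition~\ref{prop:blocks}}

All blocks have size $5$, and two occurrences of formulas of the same size are equal or disjoint. Hence replacing one $Z_g$ by another neither creates nor destroys any other occurrence of these formulas. It follows that $\sim_j$ is an equivalence relation. It is compatible with the connectives, because an occurrence in an argument is an occurrence in the compound.

Let $\alpha\sim_0\beta$. Both $\rho$ and the replacements change only letters. The formulas $\rho\alpha$ and $\rho\beta$ have formulas $Z_g$ at the same positions, so $\alpha$ and $\beta$ have active blocks at the same positions.

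Since $\rho$ preserves the side of a block, $\rho\alpha$ and $\rho\beta$ have different subformulas of size $5$ at each crossing. So a crossing cannot be disjoint from all the replaced positions, and must be one of them. Thus the crossings are exactly the positions at which $\rho\alpha$ and $\rho\beta$ have $Z_g$ and $Z_{g'}$ with $g\neq g'$. This gives the rest of (a), and also (b). \qed

\subsection{Proof of Proposition~\ref{prop:basic}}

Write $\alpha\approx\beta$ for $v_\tau(\alpha\equiv\beta)=1$. Instances of (B1), (B4) and (B5) are true by the definition of $v_\tau$.

\medskip\noindent\emph{The scheme (B6).}
Suppose that $\alpha\approx\beta\approx\gamma$ but $\alpha\not\approx\gamma$. Then $\alpha\sim_0\gamma$ and $v_\tau(\alpha)=v_\tau(\gamma)$, so $\alpha$ and $\gamma$ are not near. Take a crossing at which their blocks $b$ and $b''$ have places differing by at least $2$. By Proposition~\ref{prop:blocks}(a), these blocks are active, and $\beta$ has an active block $b'$ at the same position. The place of $b'$ is within $1$ of each of the other two. So the three places are consecutive integers, and they cover all residues modulo $3$.

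Suppose that the same instance is false under $v_{\tau'}$. The position is still a crossing of $\alpha$ and $\gamma$, so $b$, $b'$ and $b''$ are active for $\tau'$ as well. By~\eqref{eq:code}, $\tau'=\tau$. Hence an instance of (B6) is false for at most one configuration.

\medskip\noindent\emph{The schemes (B2) and (B3).}
Let $\alpha\approx\beta$ and $\alpha'\approx\beta'$. Then $\alpha\#\alpha'\sim_0\beta\#\beta'$. The root is not a crossing of these compounds. Indeed, if both are blocks, then their arguments are too small to contain any $Z_g$, so the compounds have the same image under $\rho$, and hence the same side. The compounds are therefore near. The same holds for $\neg\alpha$ and $\neg\beta$. For $\neg$ and $\to$ the truth values of the compounds agree too, so the instance is true.

For $\equiv$, the instance can be false only if exactly one of $\alpha\approx\alpha'$ and $\beta\approx\beta'$ holds. In the first case $\beta\approx\alpha\approx\alpha'\approx\beta'$ and $\beta\not\approx\beta'$, so (B6) fails for $(\beta,\alpha,\alpha')$ or for $(\beta,\alpha',\beta')$. In the second case it fails for $(\alpha,\beta,\beta')$ or for $(\alpha,\beta',\alpha')$. Each of these four instances of (B6) fails for at most one configuration. \qed

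\subsection{Proof of Proposition~\ref{prop:flat}}

Suppose that the lemma is false under $v_\tau$. The arguments of each premise are near and related by $\sim_0$. As $\sim_0$ is a congruence, it also relates the arguments of the conclusion. These contain no identity and differ only in letters, all of which are true, so they have the same truth value. Hence they are not near.

Let $\mathcal B$ be the set of blocks at the crossings of all identities of the lemma. This set does not depend on $\tau$. By Proposition~\ref{prop:blocks}(a), its members are active for every configuration that falsifies the lemma. By~\eqref{eq:code}, it suffices to show that their places cover all residues modulo $3$.

The arguments of the conclusion are not near, so $\mathcal B$ contains a block of place $0$ or $3$. Suppose that it contains no block of place $j$, where $j\in\{1,2\}$. Then a block in $\mathcal B$ has side $<j$ iff it has place $<j$. Moreover, two elements of $\{0,1,2,3\}\setminus\{j\}$ differ by at most $1$ iff both are $<j$ or both are $>j$. By Proposition~\ref{prop:blocks}(b), the arguments of an identity of the lemma are therefore near iff they are related by $\sim_j$. Thus the congruence $\sim_j$ relates the arguments of every premise but not those of the conclusion. This contradicts the definition of an equational lemma. \qed

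\end{document}
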